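# How Narrow Can the Autoencoder Be? A Square-Root Law for the Inlier-Memorization Effect

Claude

*Autonomous unpublished manuscript*

## Abstract

Many unsupervised outlier detectors rely on the *inlier-memorization (IM) effect*: a model trained on contaminated data attains smaller loss on inliers than on outliers. Kim and Kim (2026) study this effect for a single-hidden-layer autoencoder with a fixed decoder. They argue that it needs no restriction on the width and that it benefits from a good initialization. We determine how much width it needs. For $K$ random, balanced, perfectly compact clusters in dimension $p$, and a bottleneck of $H$ nodes with an orthogonal decoder, we compute the limiting AUROC at every step of gradient descent. With the tanh activation, perfect separation has a sharp threshold at $H\asymp (K/p)^2\log p$, and every stopping time performs at chance when $K\gg p\sqrt H$. With the sigmoid activation, every stopping time performs at chance as soon as $K$ is polynomially larger than $p$. Finally, an initialization that reconstructs *worse* than the zero network raises the tanh capacity from $p\sqrt H$ to $pH$. Up to logarithmic factors, this is optimal over all polynomially bounded weights.

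## 1 Introduction

Unsupervised outlier detection asks for the anomalous samples in an unlabeled, contaminated dataset. One successful approach trains a model on the whole dataset and ranks the samples by their losses [2, 3]. It works when frequent patterns are fitted before rare ones, which is known as the IM effect.

Kim and Kim [1] propose a theory of this effect for clustered data. They conclude that it is favored by compact, balanced, well-separated clusters, by a small outlier rate, and by a small initial reconstruction error. They also observe that ranking samples demands less than fitting them, and present their result as needing no restriction on the number of hidden nodes [1, Remark 3.1].

Their analysis does not settle how much less is needed. Its Jacobian assumption forces $H\ge\max(K,p)$, which excludes every bottleneck. Moreover, the hypotheses of its formal theorem cannot hold when a well-separated outlier is present (Proposition A.7).

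In this work, we solve the model of [1] on a random example in which all of these data properties are favorable. The outliers could be found by counting duplicates, so any failure is due to the autoencoder. We find that the IM effect does occur far below the width required for fitting, but that the required width grows quadratically with the number of clusters.

Section 2 reviews related work. Section 3 gives the setup and results, Section 4 draws two guidelines from them, and Section 5 concludes. Proofs are in Appendix A. Our contributions are the following.

⋄ We find the critical width for the IM effect in a tanh autoencoder, including its constant. Below it no training step separates inliers from outliers. A constant factor above it, separation lasts forever.

⋄ We show that the capacity depends strongly on the activation and the initialization. The sigmoid loses the effect throughout our parameter range, while a deliberately bad initialization nearly attains a counting bound that applies to all training algorithms.

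## 2 Related Works

The IM effect was named in ODIM [2] and developed in ALTBI [3]. The related notion of inlier priority appears in [4], and GradStop [5] gives a condition under which the loss gap grows in one step. The closest work is [1], which adapts the label-noise analysis of [6]. To our knowledge, no lower bound on the width was known.

Bottleneck autoencoders have been analyzed in high-dimensional and mean-field limits [7–10]. Those works describe the average loss and the learned weights. Outlier detection depends on lower-order differences between individual losses.

Our example is also a recognition problem. Hebbian networks can recognize a number of random patterns proportional to their number of synapses [11], and the capacity $pH$ below is an analogue for gradient descent. The matching counting argument is the classical one for membership testers [12]. In membership inference, loss-based attacks are analyzed in [13], the role of model size in linear regression in [14], and the subtraction of a reference loss in [15]. We borrow that last idea in Section 4.

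The proofs use uniform convergence of empirical Hessians [16] and leave-one-out analysis of gradient descent [17]. The limiting self-influence of a sample is the classical optimism correction [18]. The additional step is to control how the errors of $H$ neurons add up. This depends on the parity of the activation and produces the different capacities.

## 3 A Theoretical Analysis of the Capacity

### 3.1 Preliminaries and Problem Setup

**Data Distribution.** Let $z_1,\dots,z_{K+m}$ be independent and uniform on the unit sphere of $\mathbb R^p$. The first $K$ are cluster centers, and each occurs $N\ge2$ times in the training set. The last $m$ are outliers, and each occurs once. The sample size is $n=KN+m$.

**Assumption 3.1 (Scaling).** For a fixed $\nu\in(0,1/2)$, as $p\to\infty$,
$$p^{\nu}\le H\le p^{1-\nu},\qquad p^{1+\nu}\le K\le p^2,\qquad p^\nu\le m\le \min(p^2,KN).$$

This assumption is in force throughout. Assign the outliers to clusters in rotation. The data then follow the model of [1] with balanced clusters and no within-cluster variation. There is no upper bound on $N$, so the outlier rate can be arbitrarily small. With probability tending to one (*with high probability*), every outlier is well-separated in the sense of [1, Assumption 3.3]; see Lemma A.1.

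**Model Setup.** As in [1], the autoencoder is $F_W(z)=A\phi(Wz)$, with $W\in\mathbb R^{H\times p}$ trained and $A$ fixed. Let $U=[a_1,\dots,a_H]$ and $V=[b_1,\dots,b_H]$ together have $2H$ orthonormal columns, chosen independently of the data. For fixed $\alpha,\beta\in\mathbb R$, set
$$A=U/\sqrt p,\qquad W_0=\sqrt p\,(\alpha U+\beta V)^\top .$$
This scaling keeps the pre-activations of order one. The family includes the zero initialization, initializations unrelated to the decoder ($\alpha=0$), and initializations aligned with it ($\alpha>0$).

We take $\phi=\gamma+\tanh$ with $\gamma\in\{0,1\}$. Since $1+\tanh u=2\,\mathrm{sigmoid}(2u)$, the case $\gamma=1$ is a sigmoid autoencoder with rescaled weights.

**Training via Gradient Descent.** We run gradient descent (GD) on half the sum of the $n$ squared reconstruction errors. The learning rate is $\eta p^2/n$ for a fixed $\eta\in(0,1/3]$, and $W_\tau$ denotes the iterate at step $\tau$. Let $\mathrm{AUROC}(\tau)$ be the fraction of inlier–outlier pairs in which the outlier has the larger error. We say that step $\tau$ *separates* if this fraction is one.

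### 3.2 Theoretical Analysis

The constants in our results come from a two-dimensional recursion. Define
$$\ell(u,y)=\tfrac12\phi(u)^2-y\phi(u),\qquad \psi=\partial_u\ell=(\phi(u)-y)\,\mathrm{sech}^2u .$$
For independent standard normals $y,y'$, let $R(\alpha,\beta)=\mathbb E\,\ell(\alpha y+\beta y',y)$. Let $(\alpha_\tau,\beta_\tau)$ be GD on $R$ with step $\eta$, started at $(\alpha,\beta)$. Put $u_\tau=\alpha_\tau y+\beta_\tau y'$ and $\lambda_\tau=\mathbb E\,\partial_u\psi(u_\tau,y)$. Define functions of $(y,y')$ by
$$\ell_\tau=\ell(u_\tau,y),\qquad\psi_\tau=\psi(u_\tau,y),\qquad \omega_0=0,\quad\omega_{\tau+1}=(1-\eta\lambda_\tau)\omega_\tau+\eta\psi_\tau .$$
Finally, set
$$\Gamma_\tau=\mathbb E[\psi_\tau\omega_\tau],\qquad\sigma_\tau^2=\operatorname{Var}\ell_\tau,\qquad\kappa_\tau=\Gamma_\tau/\sigma_\tau .$$

We call the initialization *regular* if $(\alpha_\tau,\beta_\tau)\ne(0,0)$ for all $\tau\ge1$. This holds whenever $\alpha\ge0$ or $\beta\neq0$. For a regular initialization, $\kappa_\tau$ converges to a positive limit, so $\kappa_{\max}=\sup_{\tau\ge1}\kappa_\tau$ is positive and finite (Lemma A.2). The problem size enters through
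$$\Lambda=p\sqrt H\,\frac{N-1}{n}\asymp\frac{p\sqrt H}{K},\qquad \Lambda_*=\sqrt{2\log K}+\sqrt{2\log m}.$$
Write $\Phi$ for the standard normal distribution function. Constants $c,C,T_1$ depend only on $\nu,\eta,\alpha,\beta$.

**Theorem 3.1 (Square-root law).** *Let $\phi=\tanh$, let the initialization be regular, and fix $\varepsilon\in(0,1)$.*

*(i) If $\Lambda\le\log p$, then in probability*
$$\sup_{\tau\ge1}\left|\mathrm{AUROC}(\tau)-\Phi\!\left(\kappa_\tau\Lambda/\sqrt2\right)\right|\to0 .$$

*(ii) If $\kappa_{\max}\Lambda\le(1-\varepsilon)\Lambda_*$, then with high probability no step $\tau\ge1$ separates.*

*(iii) With high probability, every step $\tau\ge1$ with $\kappa_\tau\Lambda\ge(1+\varepsilon)\Lambda_*$ separates.*

Solving for $H$ gives the critical width.

**Corollary 3.2 (Critical width).** *In the setting of Theorem 3.1, let*
$$H_*=\left(\frac{\Lambda_*\,n}{\kappa_{\max}\,p\,(N-1)}\right)^2\asymp\frac{K^2\log p}{p^2}.$$
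*With high probability, no step $\tau\ge1$ separates if $H\le(1-\varepsilon)H_*$, some step separates if $H\ge(1+\varepsilon)H_*$, and every step $\tau\ge T_1$ separates if $H\ge CH_*$. If $H=o(K^2/p^2)$, then $\mathrm{AUROC}(\tau)\to1/2$ uniformly in $\tau\ge1$.*

Adding a constant to the activation leaves $(\alpha_\tau,\beta_\tau)$ unchanged, yet it removes the effect.

**Theorem 3.3 (No IM effect for the sigmoid).** *Let $\phi=1+\tanh$. For every $(\alpha,\beta)$, we have $\sup_{\tau\ge1}|\mathrm{AUROC}(\tau)-1/2|\to0$ in probability.*

The next theorem shows how far a choice of weights can improve on the square-root law.

**Theorem 3.4 (Optimal capacity from a bad initialization).**

*(i) Let $\phi=\tanh$. There is $\alpha^\circ<0$, depending only on $\eta$, for which the initialization $(\alpha^\circ,0)$ has the following properties with high probability. It reconstructs every sample worse than the zero network does. If $K\le pH/(\log p)^C$, then step $1$ separates, with a gap in squared error of at least $cH/K$.*

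*(ii) For every $B\ge1$ there is $C_B$ such that the following holds with high probability, for either activation, if $\min(K,m)\ge C_B\,pH\log p$. No pair $(A,W)$ with entries bounded by $p^B$ separates with a gap of at least $p^{-B}$.*

These results bear on three conclusions of [1].

⋄ **(Width.)** After multiplying errors by $p/2$, a cluster lowers its own error by order $Hp/K$. This signal competes with fluctuations of order $\sqrt H$ that are unrelated to frequency, which gives the capacity $p\sqrt H$. With the sigmoid, all neurons also drift along the sample mean. The drift adds fluctuations of order $H\sqrt{p/K}$, which exceed the signal whatever the value of $H$.

⋄ **(Persistence.)** In this example the window $[T_1,T_2]$ is empty below $H_*$ and has $T_2=\infty$ above $CH_*$. Lowering the outlier rate cannot change the order of $H_*$.

⋄ **(Initialization.)** The initialization with the smallest limiting reconstruction error is regular, so its capacity is only $p\sqrt H$. The bad initialization wins because its first step cancels the part of the network that does not depend on the sample. A small initial error is therefore not a reliable guide to detection.

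## 4 Theory-Driven Guidelines

**Centering the Activation.** Theorems 3.1 and 3.3 differ only by an additive constant in $\phi$. For a bias-free encoder on centered data, they favor an odd activation.

**Subtracting a Reference Error.** The cancellation in Theorem 3.4(i) needs an exactly tuned initialization. The same gain is available by changing the score. Let $\overline W_\tau=\sqrt p(\alpha_\tau U+\beta_\tau V)^\top$, which can be computed without the data.

**Corollary 4.1 (Calibrated score).** *Let $\phi=\tanh$, let $(\alpha,\beta)$ be arbitrary, and suppose $K\le pH/(\log p)^C$. With high probability, at every step $\tau\ge T_1$ the score*
$$\|z-F_{W_\tau}(z)\|^2-\|z-F_{\overline W_\tau}(z)\|^2$$
*is larger at every outlier than at every inlier.*

Up to logarithmic factors, calibration reduces the required width from $(K/p)^2$ to $K/p$.

## 5 Concluding Remarks

Favorable cluster geometry does not suffice for the IM effect. On random clusters, a tanh bottleneck trained by GD from a regular initialization detects outliers among about $p\sqrt H$ clusters and no more, although its weights could support about $pH$.

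Our GD results concern a fixed orthogonal decoder, isotropic centers, exact clusters, and a two-parameter family of initializations. The guidelines have not been tested on real data. The critical width for jointly trained decoders remains open.

## Appendix A: Theoretical Studies

After fixing notation, we argue in three steps. Section A.2 analyzes one neuron trained on the Gaussian population. Section A.3 compares the actual network with this reference and expands each sample's error. Section A.4 deduces the main results from the expansion.

### A.1 Preliminaries and Technical Setup

Put $x_i=\sqrt p\,z_i$ and $\theta=\sqrt{p/K}$, so that $p^{-1/2}\le\theta\le p^{-\nu/2}$. Let $\pi_i=N/n$ for centers and $\pi_i=1/n$ for outliers. Then
$$\pi_i\le \frac1K,\qquad \frac1{4K}\le\|\pi\|^2\le\frac1K,\qquad \tfrac14\theta^2\sqrt H\le\Lambda\le\theta^2\sqrt H .$$
Write the rows of $W$ as $\sqrt p\,w_h^\top$. Orthonormality gives
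$$\|z_i-F_W(z_i)\|^2=1+\frac2pS(x_i),\qquad S(x)=\sum_{h=1}^H\ell(w_h\cdot x,\,a_h\cdot x). \tag{A.1}$$
Samples are therefore ranked by $S$, which we denote by $S_\tau$ at step $\tau$. GD acts on each neuron separately:
$$w_h\leftarrow w_h-\eta\sum_j\pi_j\,\psi(w_h\cdot x_j,a_h\cdot x_j)\,x_j. \tag{A.2}$$
By rotation invariance, we may take $[U\ V]$ to be the first $2H$ columns of a Haar matrix $Q\in SO(p)$ independent of the data.

We write $X\prec Y$, or $X=O_\prec(Y)$, if $\|X\|\le(\log p)^CY$ outside an event whose probability decays faster than every power of $p$. Polynomially many such bounds, with uniform constants, hold simultaneously. Matrix norms are operator norms unless marked otherwise.

We use the Bernstein, Berry–Esseen and Dvoretzky–Kiefer–Wolfowitz (DKW) inequalities, together with three further results.

**(F1)** If $x$ is uniform on the sphere of radius $\sqrt p$, $\Psi$ is smooth and $k\ge2$, then $\|\Psi-\mathbb E\Psi\|_{L^k}\le C\sqrt k\,\|\nabla\Psi\|_{L^k}$. This is the moment form [19] of the spherical log-Sobolev inequality. In particular, $t\cdot x$ is $C\|t\|$-sub-Gaussian.

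**(F2)** If $\Psi$ is $L$-Lipschitz on $SO(p)$ for the Frobenius geodesic distance, then $\mathbb P(|\Psi(Q)-\mathbb E\Psi(Q)|>t)\le2e^{-cpt^2/L^2}$ [20, Chapter 5].

**(F3)** Let $Z$ be the standardized sum of $H\ge p^\nu$ i.i.d. variables with variance bounded below and sub-Gaussian norm bounded above. Then $\mathbb P(Z>t)/(1-\Phi(t))\to1$, uniformly over $0\le t\le\log p$ and over such laws. This is Cramér's theorem; see [21].

We couple $x_i$ to a standard Gaussian vector $g_i=r_ix_i$, where $r_i$ is independent of $x_i$ and $\|r_i-1\|_{L^k}\le C\sqrt{k/p}$. Suppose $f$ and $\nabla f$ are bounded by $C(1+|y|+|y'|)^2$. The mean value theorem and Bernstein's inequality give
$$\sum_hf(a_h\cdot x_i,b_h\cdot x_i)=\sum_hf(a_h\cdot g_i,b_h\cdot g_i)+O_\prec(H/\sqrt p)=H\,\mathbb Ef+O_\prec(\sqrt H). \tag{A.3}$$
The final error is also $O(\sqrt H)$ in $L^2$.

**Lemma A.1 (Well-separated outliers).** *With high probability, every outlier is farther from its assigned center than the minimum distance $\delta$ between centers.*

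*Proof.* Choose $t$ with $\mathbb P(z_1\cdot z_2>t)=1/(K\sqrt m)$. The expected number of outliers whose inner product with their center exceeds $t$ is $\sqrt m/K\to0$. The number of pairs of centers with inner product above $t$ has mean $(K-1)/(2\sqrt m)\to\infty$. It is a sum of pairwise independent indicators, so it is positive with high probability by Chebyshev's inequality. ∎

### A.2 Population Framework

For $g\sim\mathcal N(0,I_p)$, let $G(w,a)=\mathbb E[\psi(w\cdot g,a\cdot g)g]$. This is the gradient in $w$ of $\mathbb E\,\ell(w\cdot g,a\cdot g)$. By symmetry, it does not depend on $\gamma$. Gaussian integration by parts gives
$$G(w,a)=\mathbb E[\partial_u\psi(w\cdot g,a\cdot g)]\,w-\mathbb E[\mathrm{sech}^2(w\cdot g)]\,a. \tag{A.4}$$
The function $\psi$ and its first and second derivatives are bounded by $C(1+|y|)$. Hence $\partial_wG$ and $\partial_aG$ are Lipschitz in $w$, uniformly in $p$ and in $\|a\|\le1$.

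For an orthonormal pair $(a,b)$, the vector $\bar w_\tau=\alpha_\tau a+\beta_\tau b$ satisfies $\bar w_{\tau+1}=\bar w_\tau-\eta G(\bar w_\tau,a)$. Let $B_\tau=\partial_wG(\bar w_\tau,a)$. This symmetric matrix acts as $\nabla^2R(\alpha_\tau,\beta_\tau)$ on $\operatorname{span}(a,b)$ and as $\lambda_\tau I$ on the orthogonal complement.

**Lemma A.2 (Population dynamics).** *Let $f(s)=\partial_\alpha R(s,0)$.*

*(i) The function $f$ has a unique zero $s_*>0$ and is negative to its left. The iterates $(\alpha_\tau,\beta_\tau)$ converge geometrically to $(s_*,0)$.*

*(ii) There are $T_0$, $r_0>0$ and $q<1$ such that $\|B-B_\tau\|\le r_0$ implies $\|I-\eta B\|\le q_\tau$, where $q_\tau=3$ for $\tau<T_0$ and $q_\tau=q$ otherwise. For nonnegative sequences,*
$$e_0=0,\quad e_{\tau+1}\le q_\tau e_\tau+\epsilon\quad\Longrightarrow\quad\sup_\tau e_\tau\le C\epsilon. \tag{A.5}$$

*(iii) The sequences $\Gamma_\tau$, $\sigma_\tau$ and $\chi_\tau:=\mathbb E\psi_\tau\,\mathbb E\omega_\tau$ converge geometrically, and $\Gamma_\infty,\sigma_\infty>0$. The initialization is regular if $\alpha\ge0$ or $\beta\ne0$. We have $\inf_{\tau\ge1}\sigma_\tau>0$ if it is regular or if $\gamma=1$. If $\gamma=1$, then also $\inf_{\tau\ge1}\chi_\tau>0$.*

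*Proof.* (i) We may take $\gamma=0$. With $t=\tanh u$,
$$\partial_u\psi=(1-t^2)(1-3t^2)+2yt(1-t^2).$$
Thus $|\partial_u\psi|\le1+|y|$, and $\|\partial_wG\|\le1+\mathbb E|y|^3<3$. By (A.4), every zero of $G(\cdot,a)$ is a multiple of $a$.

Let $P_s$ be the law with density proportional to $y^2\mathrm{sech}^2(sy)e^{-y^2/2}$. Then
$$f(s)=\mathbb E[y^2\mathrm{sech}^2(sy)]\,(J(s)-1),\qquad J(s)=\mathbb E_{P_s}\frac{\tanh(sy)}y .$$
For $s\le0$ we have $J(s)\le0$. For $s>0$,
$$J'(s)=\mathbb E_{P_s}\mathrm{sech}^2(sy)+\operatorname{Cov}_{P_s}\!\left(\frac{\tanh(sy)}y,\,-2y\tanh(sy)\right)>0,$$
because both arguments of the covariance decrease in $|y|$. As $s\to\infty$,
$$\frac{J(s)}s\to\frac{\int u\tanh u\,\mathrm{sech}^2u\,du}{\int u^2\,\mathrm{sech}^2u\,du}>0.$$
So $f$ has a unique zero $s_*$, and $f'(s_*)>0$. By (A.4), the other eigenvalue of $\partial_wG(s_*a,a)$ is $\lambda_\infty=\mathbb E\,\mathrm{sech}^2(s_*y)/s_*>0$. The unique critical point is therefore a nondegenerate minimum.

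Since $R\ge-1/2$ and $\eta\le1/3$, the descent lemma gives $\sum_\tau\|G(\bar w_\tau,a)\|^2<\infty$. Conditioning on $w\cdot g$ shows that $w\cdot G(w,a)\ge\|w\|f(\|w\|)$, which is nonnegative for $\|w\|\ge s_*$. At such points a step increases $\|w\|^2$ by at most $\eta^2\|G\|^2$. Hence the iterates are bounded. Every limit point is critical, so they converge to $s_*a$. Nondegeneracy makes the convergence geometric.

(ii) The eigenvalues of $B_\tau$ do not depend on $p$, lie in $(-3,3)$, and converge to positive limits. This gives $q_\tau$. Summing a geometric series gives (A.5).

(iii) We have $|1-\eta\lambda_\tau|\le q_\tau$. The recursion for $\omega_\tau$ then gives $|\omega_\tau|+\|\nabla\omega_\tau\|\le C(1+|y|)$. Together with (i), it also gives geometric convergence in $L^2$ to $\psi_\infty/\lambda_\infty$. The three sequences therefore converge geometrically, and $\Gamma_\infty=\mathbb E\psi_\infty^2/\lambda_\infty>0$.

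By (A.4),
$$\beta_{\tau+1}=(1-\eta\lambda_\tau)\beta_\tau,\qquad\alpha_{\tau+1}=(1-\eta\lambda_\tau)\alpha_\tau+\eta\,\mathbb E\,\mathrm{sech}^2u_\tau .$$
Since $1-\eta\lambda_\tau>0$, the regularity claim follows.

For $\gamma=0$ and $u_\tau\not\equiv0$, the function $\ell_\tau$ vanishes at the origin but not identically. For $\gamma=1$, it is positive when $y<0$ and negative when $y>1$. In both cases $\sigma_\tau>0$, including at $\tau=\infty$.

Finally, for $\gamma=1$, symmetry gives $\mathbb E\psi_\tau=\mathbb E\,\mathrm{sech}^2u_\tau\ge c$. Hence $\mathbb E\omega_\tau\ge\eta c$ for $\tau\ge1$. ∎

### A.3 From the Population to the Observed Inputs

#### A.3.1 Uniform Gradient and Hessian Bounds

Let $\mathrm{cl}$ be an odd $C^2$ function that equals the identity on $[-\log p,\log p]$ and satisfies $|\mathrm{cl}|\le2\log p$ and $|\mathrm{cl}'|,|\mathrm{cl}''|\le1$. Put $\psi^c(u,y)=\psi(u,\mathrm{cl}(y))$. For $0\le i\le K+m$, define
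$$\widehat G^{[i]}(w,a)=\sum_{j\ne i}\pi_j\,\psi^c(w\cdot x_j,a\cdot x_j)\,x_j,\qquad \bar x^{[i]}=\sum_{j\ne i}\pi_jx_j .$$
For $i=0$ nothing is deleted, and we write $\bar x=\bar x^{[0]}$. Each coordinate of $\bar x^{[i]}$ is $C\|\pi\|$-sub-Gaussian, so $\bar x^{[i]}\prec\theta$.

**Lemma A.3 (Uniform approximation).** *Fix $r>0$. Uniformly over $i$, $\|w\|\le r$ and $\|a\|\le1$, the difference $\widehat G^{[i]}-G$ and its derivatives in $w$ and $a$ are $O_\prec(\theta)$.*

*Proof.* Both derivative matrices are symmetric. It therefore suffices to consider, for unit vectors $t$, the sums
$$\sum_{j\ne i}\pi_j\,\varphi(w\cdot x_j,a\cdot x_j)(t\cdot x_j)^k,\qquad (\varphi,k)\in\{(\psi^c,1),(\partial_u\psi^c,2),(\partial_y\psi^c,2)\}.$$
Here $\varphi$ and $\nabla\varphi$ are bounded by $C\log p$, so the unweighted summands have sub-exponential norm at most $C\log p$. By Bernstein's inequality, a fixed sum is within $C\log p\,(\sqrt{s/K}+s/K)$ of its mean with probability at least $1-2e^{-s}$.

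Take $s=p\log^2p$, and apply a union bound over $i$ and over a $p^{-5}$-net of triples $(w,a,t)$, which has size $e^{O(p\log p)}$. The sums and their means are $Cp^{3/2}\log p$-Lipschitz, so the bound extends to all triples.

It remains to compare the means with their Gaussian counterparts. Restoring the deleted weight costs $O(\log p/K)$. Removing the clipping costs $O(e^{-c\log^2p})$. Replacing $x_j$ by $g_j=r_jx_j$ costs $O(p^{-1/2})$, by the mean value theorem. All three costs are $O(\theta)$. ∎

#### A.3.2 Deviation from the Population Path

For *every* orthonormal pair $(a,b)$, define
$$w^{[i]}_0=\alpha a+\beta b,\qquad w^{[i]}_{\tau+1}=w^{[i]}_\tau-\eta\widehat G^{[i]}(w^{[i]}_\tau,a),\qquad\Delta^{[i]}_\tau(a,b)=w^{[i]}_\tau-\bar w_\tau .$$
Outside an event of superpolynomially small probability, $|a_h\cdot x_j|\le\log p$ for all $h,j$. Then $w^{[0]}_\tau(a_h,b_h)$ is exactly neuron $h$ of (A.2).

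Let $\boldsymbol\Delta^{[i]}_\tau$ be the $H\times p$ matrix with rows $\Delta^{[i]}_\tau(a_h,b_h)^\top$. Let $v^{[i]}_\tau$ be the average of $\Delta^{[i]}_\tau(a,b)$ over a uniformly random pair, with the data held fixed. Put $T=\lceil\log^2p\rceil$.

**Proposition A.4 (Path deviation).**

*(i) Uniformly in $\tau,i,a,b$, we have $\Delta^{[i]}_\tau(a,b)\prec\theta$. On the same event, $\|w^{[i]}_\tau-w^{[i]}_T\|\le Ce^{-cT}$ for all $\tau\ge T$.*

*(ii) For $\tau\le T$, we have $\boldsymbol\Delta^{[i]}_\tau-\mathbf 1v_\tau^{[i]\top}\prec\theta$.*

*(iii) If $\gamma=0$, then $v^{[i]}_\tau=0$. If $\gamma=1$, then $v^{[i]}_\tau=-\mathbb E[\omega_\tau]\,\bar x^{[i]}+O_\prec(\theta^2)$.*

Part (ii) gains a factor $\sqrt H$ over the row-by-row bound from (i).

*Proof.* We drop the superscript and work on the event of Lemma A.3, with $r=1+\sup_\tau\|\bar w_\tau\|$.

(i) We have
$$\Delta_{\tau+1}=(I-\eta B)\Delta_\tau-\eta(\widehat G-G)(w_\tau,a),$$
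where $B$ averages $\partial_wG$ over the segment $[\bar w_\tau,w_\tau]$. Since $\|B-B_\tau\|\le C\|\Delta_\tau\|$, induction and (A.5) give the first claim.

Next, $w_{\tau+2}-w_{\tau+1}=(I-\eta B')(w_{\tau+1}-w_\tau)$, where $B'$ averages $\partial_w\widehat G$ over $[w_\tau,w_{\tau+1}]$. For all $\tau$ beyond a constant, $\|B'-B_\tau\|\le r_0$. The increments then contract by $q$, which gives the second claim.

(ii) Differentiate along a smooth curve of orthonormal pairs. Then $\dot\Delta_0=0$ and
$$\begin{aligned}\dot\Delta_{\tau+1}={}&(I-\eta\,\partial_w\widehat G(w_\tau,a))\dot\Delta_\tau-\eta[\partial_w\widehat G(w_\tau,a)-B_\tau](\alpha_\tau\dot a+\beta_\tau\dot b)\\&-\eta[\partial_a\widehat G(w_\tau,a)-\partial_aG(\bar w_\tau,a)]\dot a .\end{aligned}$$
Both square brackets are $O_\prec(\theta)$ by Lemma A.3 and (i). Thus (A.5) gives $\|\dot\Delta_\tau\|\le\theta'(\|\dot a\|+\|\dot b\|)$, where $\theta'=\theta(\log p)^C$.

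Fix the data and unit vectors $s\in\mathbb R^H$, $t\in\mathbb R^p$. The function $Q\mapsto s^\top(\boldsymbol\Delta_\tau-\mathbf 1v_\tau^\top)t$ has mean zero. By Cauchy–Schwarz, it is $\sqrt2\,\theta'$-Lipschitz. By (F2), its absolute value exceeds $C\theta'$ with probability at most $2e^{-10p}$. A union bound over $1/4$-nets of the two spheres, with at most $9^{H+p}$ pairs, proves (ii).

(iii) If $\gamma=0$, then $\widehat G(-w,-a)=-\widehat G(w,a)$. Hence $\Delta_\tau(-a,-b)=-\Delta_\tau(a,b)$, and $v_\tau=0$.

If $\gamma=1$, linearizing at $\bar w_\tau$ gives, uniformly in $(a,b)$,
$$\Delta_{\tau+1}=(I-\eta B_\tau)\Delta_\tau-\eta(\widehat G-G)(\bar w_\tau,a)+O_\prec(\theta^2).$$
Now average over $(a,b)$. The average of $G(\bar w_\tau,a)$ is zero by (A.4). For each fixed $x_j$, the pair $(a\cdot x_j,b\cdot x_j)$ is distributed as two coordinates of a uniform point on the sphere of radius $\sqrt p$. So the average of $\widehat G(\bar w_\tau,a)$ is $(\mathbb E\psi_\tau+O(p^{-1/2}))\bar x$.

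For a unit vector $t$,
$$|t^\top(B_\tau-\lambda_\tau I)\Delta_\tau|\le C(|t\cdot a|+|t\cdot b|)\|\Delta_\tau\|,$$
whose average is $O_\prec(\theta p^{-1/2})$. Since $p^{-1/2}\le\theta$, we obtain
$$v_{\tau+1}=(1-\eta\lambda_\tau)v_\tau-\eta\,\mathbb E[\psi_\tau]\,\bar x+O_\prec(\theta^2).$$
Comparing with the recursion for $\mathbb E\omega_\tau$ and applying (A.5) completes the proof. ∎

#### A.3.3 Expansion of the Reconstruction Error

Let $\overline S_\tau(x)=\sum_h\ell_\tau(a_h\cdot x,b_h\cdot x)$ be the score of the reference network $\overline W_\tau$.

**Proposition A.5 (Score expansion).** *There are random numbers $d_\tau$, not depending on $i$, such that simultaneously for all $\tau\ge0$ and $1\le i\le K+m$,*
$$S_\tau(x_i)=d_\tau+\overline S_\tau(x_i)-\Gamma_\tau Hp\,\pi_i-\gamma\chi_\tau H\,\bar x\cdot x_i+O_\prec\!\left(\theta\sqrt H+\theta^3H+\gamma\theta^2H\right). \tag{A.6}$$

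*Proof.* By Lemma A.2 and Proposition A.4(i), the scores and coefficients change by at most $p^Ce^{-cT}$ after step $T$. We may therefore set $d_\tau=d_T$ for $\tau>T$ and assume $\tau\le T$. Let $S^{[i]}_\tau$ be the score with neurons $w^{[i]}_\tau(a_h,b_h)$.

*Step 1: the influence of a point on itself.* Fix $i$ and $(a,b)=(a_h,b_h)$, and put $D_\tau=w^{[0]}_\tau-w^{[i]}_\tau$. Then
$$D_{\tau+1}=(I-\eta\widehat B_\tau)D_\tau-\eta\pi_i\,\psi^c(w^{[0]}_\tau\cdot x_i,a\cdot x_i)\,x_i. \tag{A.7}$$
Here $\widehat B_\tau$ averages $\partial_w\widehat G^{[i]}$ between the two iterates, so $\widehat B_\tau-B_\tau\prec\theta$. By (A.5), $D_\tau\prec\pi_i\sqrt p$, and hence $D_\tau\cdot x_i\prec\theta^2$.

The vector $\Delta^{[i]}_\tau(a,b)$ is independent of $x_i$, so $\Delta^{[i]}_\tau\cdot x_i\prec\theta$. Both $w^{[0]}_\tau\cdot x_i$ and $w^{[i]}_\tau\cdot x_i$ therefore equal $\bar w_\tau\cdot x_i+O_\prec(\theta)$. Moreover,
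$$(\widehat B_\tau-\lambda_\tau I)x_i\prec\theta\sqrt p+|a\cdot x_i|+|b\cdot x_i|\prec\theta\sqrt p .$$
Take the inner product of (A.7) with $x_i$. With $\psi_\tau$ and $\omega_\tau$ evaluated at $(a\cdot x_i,b\cdot x_i)$, this gives
$$x_i\cdot D_{\tau+1}=(1-\eta\lambda_\tau)\,x_i\cdot D_\tau-\eta p\pi_i\psi_\tau+O_\prec(\theta p\pi_i).$$
By (A.5), $x_i\cdot D_\tau=-p\pi_i(\omega_\tau+O_\prec(\theta))$. By the mean value theorem, this neuron contributes $-p\pi_i(\psi_\tau\omega_\tau+O_\prec(\theta))$ to $S_\tau(x_i)-S^{[i]}_\tau(x_i)$. Summing over $h$ and using (A.3),
$$S_\tau(x_i)-S^{[i]}_\tau(x_i)=-\Gamma_\tau Hp\,\pi_i+O_\prec(\theta^2\sqrt H+\theta^3H). \tag{A.8}$$

*Step 2: the common shift.* Let $d^{[i]}_\tau=\mathbb E_x[S^{[i]}_\tau(x)-\overline S_\tau(x)]$, where $x$ is a fresh uniform point on the sphere of radius $\sqrt p$. Put $d_\tau=d_\tau^{[0]}$. Since $|\psi|\le C(1+|y|)$, each neuron contributes at most $C\|D_\tau\|$ to $|d^{[i]}_\tau-d_\tau|$. Hence
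$$d^{[i]}_\tau-d_\tau\prec H\sqrt p/K\le\theta\sqrt H. \tag{A.9}$$

*Step 3: the influence of the other points.* Condition on $Q$ and on all points except $x_i$. Write
$$v=v^{[i]}_\tau,\qquad E=\boldsymbol\Delta^{[i]}_\tau-\mathbf 1v^\top,\qquad M=(\alpha_\tau U+\beta_\tau V)^\top+\mathbf 1v^\top .$$
These do not depend on $x_i$. By Proposition A.4, we may assume that $\|E\|\le\theta'$ and $\|v\|\le\gamma\theta'$, where $\theta'=\theta(\log p)^C$. In particular, $\|M\|\le C+\gamma\theta'\sqrt H$.

Let $S_M$ be the score whose neurons are the rows of $M$. Split $S^{[i]}_\tau-\overline S_\tau=\Psi_1+\Psi_2$, with $\Psi_1=S_{M+E}-S_M$ and $\Psi_2=S_M-\overline S_\tau$. With $\mathbf y=U^\top x$ and functions applied entrywise,
$$\begin{aligned}\nabla\Psi_1={}&E^\top\psi(Mx+Ex,\mathbf y)+M^\top[\psi(Mx+Ex,\mathbf y)-\psi(Mx,\mathbf y)]\\&-U[\phi(Mx+Ex)-\phi(Mx)].\end{aligned}$$
Consequently,
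$$\|\nabla\Psi_1\|\le C(1+\|\mathbf y\|_\infty)\left(\theta'\sqrt H+(1+\|M\|)\|Ex\|\right).$$
For $k=\log^2p$, the $L^{2k}$ norm of $\|\mathbf y\|_\infty$ is $O(\sqrt k)$. That of $\|Ex\|$ is $O(\sqrt k\|E\|_F)=O(\sqrt k\,\theta'\sqrt H)$. Now (F1) and Markov's inequality give
$$\Psi_1(x_i)-\mathbb E\Psi_1\prec\theta\sqrt H+\gamma\theta^2H. \tag{A.10}$$

If $\gamma=0$, then $\Psi_2=0$. If $\gamma=1$, Taylor's theorem gives
$$\Big|\Psi_2(x)-(v\cdot x)\sum_h\psi_\tau(a_h\cdot x,b_h\cdot x)\Big|\le C(v\cdot x)^2\sum_h(1+|a_h\cdot x|).$$
Apply (A.3) at $x_i$. For the mean, use its $L^2$ form together with $\mathbb E[v\cdot x]=0$. This yields
$$\Psi_2(x_i)-\mathbb E\Psi_2=H\,\mathbb E[\psi_\tau]\,v\cdot x_i+O_\prec(\theta\sqrt H+\theta^2H). \tag{A.11}$$
The error vector in Proposition A.4(iii) is independent of $x_i$, and $(\bar x-\bar x^{[i]})\cdot x_i=p\pi_i\le\theta^2$. Hence $v\cdot x_i=-\mathbb E[\omega_\tau]\,\bar x\cdot x_i+O_\prec(\theta^2)$. Substituting this into (A.11) and adding (A.8)–(A.10) proves (A.6). ∎

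The sample-mean term in (A.6) is essentially the same noise for inliers and outliers.

**Lemma A.6 (Sample-mean term).** *There are i.i.d. standard normals $\xi_i$, independent of all the variables $a_h\cdot g_j$ and $b_h\cdot g_j$, such that*
$$\bar x\cdot x_i=\sqrt p\,\|\pi\|\,\xi_i+O_\prec(\theta p^{-\nu/2}).$$

*Proof.* Condition on $Q$ and put $\bar g=\sum_j\pi_jg_j$. Then
$$\bar g\cdot g_i-\bar x\cdot x_i=\sum_j\pi_j(r_ir_j-1)\,x_j\cdot x_i .$$
Given the radii and $x_i$, the terms with $j\ne i$ are independent, centered and sub-Gaussian. Their sum is $O_\prec(\|\pi\|)=O_\prec(\theta p^{-1/2})$. The term $j=i$ is $O_\prec(\theta^2p^{-1/2})$.

Let $P$ project onto the column span of $[U\ V]$. The same conditioning gives
$$P\bar g\cdot Pg_i\prec\|\pi\|\sqrt H+\pi_iH\prec\theta\sqrt{H/p}.$$

For the remaining part, put $g_j^\perp=(I-P)g_j$, $e=\pi/\|\pi\|$ and $Y=\sum_je_jg_j^\perp$. The Gaussian vectors $g_j^\perp-e_jY$ are jointly independent of $Y$, with cross-covariances $(\delta_{jk}-e_je_k)(I-P)$. Take a fresh standard normal $\xi_0$ and set
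$$\xi_i=(g_i^\perp-e_iY)\cdot Y/\|Y\|+e_i\xi_0 .$$
These are i.i.d. standard normals, independent of all $Pg_j$. We have
$$(I-P)\bar g\cdot g_i=\|\pi\|\,\|Y\|\,\big(\xi_i+e_i(\|Y\|-\xi_0)\big).$$
Finally, $e_i\le2/\sqrt K$ and $\|Y\|=\sqrt p\,(1+O_\prec(H/p+p^{-1/2}))$. Since $\theta$ and $\sqrt{H/p}$ are at most $p^{-\nu/2}$, the lemma follows. ∎

### A.4 Theoretical Results for the IM Effect

When $\sigma_\tau>0$, define
$$Z_{\tau,i}=\frac1{\sigma_\tau\sqrt H}\sum_h\big(\ell_\tau(a_h\cdot g_i,b_h\cdot g_i)-\mathbb E\ell_\tau\big).$$
These variables are i.i.d. in $i$. Each is a standardized sum of $H$ i.i.d. uniformly sub-Gaussian variables. All quantities change negligibly after step $T$, so union bounds over time involve only $T=\lceil\log^2p\rceil$ steps.

#### A.4.1 The Tanh Autoencoder

*Proof of Theorem 3.1.* By (A.3) and (A.6), simultaneously for all $\tau\ge1$ and all $i$,
$$\frac{S_\tau(x_i)-d'_\tau}{\sigma_\tau\sqrt H}=Z_{\tau,i}-\kappa_\tau\Lambda\,\mathbf 1\{i\le K\}+O_\prec\!\big(p^{-\nu/2}(1+\Lambda)\big), \tag{A.12}$$
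where $d'_\tau$ does not depend on $i$.

(i) The error in (A.12) is $o(1)$. By the Berry–Esseen and DKW inequalities, the empirical distribution function of the left side is uniformly $\Phi(\cdot)+o(1)$ on outliers and $\Phi(\cdot+\kappa_\tau\Lambda)+o(1)$ on inliers. Since $K,m\ge p^\nu$, this holds at all steps with high probability. The AUROC is therefore $\Phi(\kappa_\tau\Lambda/\sqrt2)+o(1)$.

For the other parts, fix $\epsilon\in(0,1)$. By (F3),
$$\mathbb P\Big(\max_{i\le K}Z_{\tau,i}>(1+\epsilon)\sqrt{2\log K}\Big)\le K^{-\epsilon},\qquad \mathbb P\Big(\max_{i\le K}Z_{\tau,i}<(1-\epsilon)\sqrt{2\log K}\Big)\le e^{-K^{\epsilon/2}} .$$
The same bounds hold for $-Z_{\tau,i}$ over the $m$ outliers. Hence, in probability and uniformly in $\tau\ge1$,
$$\max_{i\le K}Z_{\tau,i}-\min_{i>K}Z_{\tau,i}=(1+o(1))\Lambda_* .$$
In the normalization of (A.12), the smallest outlier score minus the largest inlier score is thus
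$$\kappa_\tau\Lambda-(1+o(1))\Lambda_*+o(1+\Lambda). \tag{A.13}$$

(ii) Here $\Lambda=O(\Lambda_*)$, so (A.13) is negative at every step.

(iii) Since $\kappa_\tau\to\kappa_\infty>0$, the positive values of $\kappa_\tau$ are bounded away from zero. At the steps in question, the last term of (A.13) is therefore $o(\kappa_\tau\Lambda)$, and (A.13) is positive. ∎

*Proof of Corollary 3.2.* We have $\kappa_{\max}\Lambda/\Lambda_*=\sqrt{H/H_*}$. The first claim follows from Theorem 3.1(ii). For the second, apply (iii) at a step with $\kappa_\tau$ close enough to $\kappa_{\max}$. For the third, choose $T_1$ so that $\kappa_\tau\ge\kappa_\infty/2$ for $\tau\ge T_1$. The last follows from (i) with $\Lambda\to0$. ∎

#### A.4.2 The Sigmoid Autoencoder

*Proof of Theorem 3.3.* Put $\Sigma_\tau^2=\sigma_\tau^2H+\chi_\tau^2H^2p\|\pi\|^2$. By Lemma A.2(iii), $\Sigma_\tau\asymp\sqrt H+\theta H$ uniformly in $\tau\ge1$. Both the error in (A.6) and the signal $\Gamma_\tau Hp\pi_i$ are therefore $O_\prec(\theta\Sigma_\tau)$. By (A.3) and Lemma A.6,
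$$\frac{S_\tau(x_i)-d_\tau-H\,\mathbb E\ell_\tau}{\Sigma_\tau}=\frac{\sigma_\tau\sqrt H\,Z_{\tau,i}-\chi_\tau H\sqrt p\,\|\pi\|\,\xi_i}{\Sigma_\tau}+O_\prec(p^{-\nu/2}).$$
The leading terms are i.i.d. over all $K+m$ points. By Berry–Esseen and the independence of $\xi_i$, their distribution function is within $O(H^{-1/2})$ of $\Phi$. By DKW, with high probability the empirical distribution functions of both classes are uniformly $\Phi+o(1)$ at every step. Hence the AUROC is $1/2+o(1)$. ∎

#### A.4.3 The Optimal Capacity

*Proof of Corollary 4.1.* By (A.1), the calibrated score is $(2/p)(S_\tau-\overline S_\tau)$. Choose $T_1$ so that $\Gamma_\tau\ge\Gamma_\infty/2$ for $\tau\ge T_1$. By (A.6), the value of $S_\tau-\overline S_\tau$ at any outlier exceeds its value at any inlier by at least
$$\tfrac14\Gamma_\tau\theta^2H-(\log p)^{C'}(\theta\sqrt H+\theta^3H). \tag{A.14}$$
If $K\le pH/(\log p)^{2C'+2}$, then $\theta\sqrt H\ge(\log p)^{C'+1}$. So (A.14) is at least $\Gamma_\tau\theta^2H/8>0$ for large $p$. ∎

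*Proof of Theorem 3.4.* (i) The function $f$ of Lemma A.2 is continuous and bounded, with $f(0)=-1$. Hence $\alpha^\circ=\eta f(\alpha^\circ)$ for some $\alpha^\circ<0$.

Since $f<0$ on $(-\infty,0]$, we have $R(\alpha^\circ,0)>R(0,0)=0$. By (A.1) and (A.3), every initial squared error equals $1+(2H/p)(R(\alpha^\circ,0)+o(1))$. This exceeds $1$, the error of the zero network.

From this initialization, $(\alpha_1,\beta_1)=(0,0)$. Thus $\overline S_1=0$, $\psi_1=-y$ and $\omega_1=\eta\psi_0$, which gives
$$\Gamma_1=-\eta\,\mathbb E[y\psi_0]=-\eta f(\alpha^\circ)=|\alpha^\circ|>0 .$$
The bound (A.14) now applies to $S_1$ itself. By (A.1), the gap in squared error is at least $|\alpha^\circ|H/(4K)$.

(ii) At any unit vector, the squared error is $p^{O(B)}$-Lipschitz in the $2pH$ entries of $(A,W)$ on $[-p^B,p^B]^{2pH}$. So there is a deterministic grid of $e^{O(BpH\log p)}$ parameter pairs that approximates every admissible error function to within $p^{-B}/3$. If some pair separates with gap $p^{-B}$, then some grid point separates strictly.

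For a fixed grid point, the $K+m$ errors are exchangeable. It therefore separates with probability at most
$$\binom{K+m}{K}^{-1}\le2^{-\min(K,m)}.$$
A union bound over the grid finishes the proof. ∎

#### A.4.4 Note: The Hypotheses of Kim and Kim

We justify the two statements about [1] made in the introduction. This subsection uses the notation of that paper.

**Proposition A.7 (Scope of the earlier theorem).** *Assumption A.4 of [1] implies $H\ge\max(K,p)$. If $K\ge2$, the hypotheses of Theorem A.11 of [1], the formal version of its main theorem, imply $\|o_i\|<\delta/2$ for every outlier. In particular, no outlier satisfies the well-separation condition $\|o_i\|>\delta+2\varepsilon_c$.*

*Proof.* Assumption A.4 requires the $Kp\times Hp$ Jacobian at the centers to have full row rank, so $H\ge K$. Each output block has range inside that of $A$, so $A$ has rank $p$ and $H\ge p$.

Put $\epsilon=\varepsilon_c+\rho\varepsilon_o$ and $L_F=\|A\|B_1R_W$. Lemma A.6 of [1] supplies a network with $\|W\|\le R_W$ that maps each center to within $2\epsilon$ of itself. This network is $L_F$-Lipschitz, so applying it to the closest pair of centers gives $L_F\delta\ge\delta-4\epsilon$.

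Theorem A.11 assumes $\delta-4\epsilon>2\zeta_T$, and by definition $\zeta_T\ge\Delta_f=L_F(\varepsilon_c+\varepsilon_o)$. Therefore $L_F\delta>2L_F(\varepsilon_c+\varepsilon_o)$, and so $\|o_i\|\le\varepsilon_o<\delta/2$. ∎
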